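# Interference Channel with an Out-of-Band Relay: A Short Proof of the Bottleneck and Excess-Rate Capacity Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-user Gaussian interference channel with an out-of-band relay (IC-OBR) of Sahin, Simeone and Erkip is revisited. Their main result concerns four orthogonal relay links of fixed bandwidth (Type-I). It gives the capacity region, in terms of that of the channel without relay, when the relay-to-destination links are the bottleneck. It also gives the capacity region under strong interference, and the sum capacity under mixed interference, subject to conditions on the relay's excess rate.

A short, self-contained proof is presented. Every converse is obtained by giving a single decoder a few Gaussian links and adding their capacities, and achievability follows from one threshold decoding argument. The worst-case noise lemma, superposition coding and Fourier–Motzkin elimination are not needed. In one case we state explicitly a strong interference hypothesis that the original proof uses and that cannot be dropped.

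The method also recovers the original sum-capacity and large-gain results for a relay with multiple access and broadcast phases (Type-II), under their original conditions. Only one of these uses the entropy power inequality.

## I. Introduction

A terminal with two radio interfaces can use one to reach its destination and the other to reach a relay. When two source-destination pairs interfere on the first interface and share a relay on the second, the system consists of an interference channel (IC) in parallel with an out-of-band relay channel (OBRC). The relay may carry fresh data to the intended destination, which is called *signal relaying*. It may also tell a destination part of the message that interferes with it, which is called *interference forwarding*.

Sahin, Simeone and Erkip [1] (see also [2], [3]) found conditions under which these operations are optimal. Their central results are the capacity statements for the Type-I model with fixed bandwidths, [1, Props. 3–5], which we call the *main theorem*.

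The converse in [1] starts from a multi-letter outer bound. In the bottleneck regime this is compared with Ahlswede's formula [4]. In the excess rate regime it is reduced to single-letter form in three separate calculations, each using the worst-case noise lemma (see [5]). Achievability in that regime comes from a four-way message split with superposition coding, followed by Fourier–Motzkin elimination. We know of no other proof. The later work of Tian and Yener [6] treats the symmetric Type-II model to within a constant gap.

Our argument draws on two lines of work on the IC without a relay. The first lets *one receiver decode both messages*. Sato [7] did this under strong interference, and Kramer [8] extended it with a genie that supplies just the missing information. The second concerns *elementary proofs of extremal inequalities*. Annapureddy and Veeravalli [9, Lemma 4] derive the worst-case noise lemma from the conditional maximum entropy theorem. Their proof could be inserted in [1], but the other steps would remain. Our genie is of Kramer's type, and it plays the role of that conditional entropy estimate.

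The contribution of this paper is to write the genie as one more power-limited Gaussian link, so that it can be counted together with the relay links. The sum-rate converse is then a sum of four link capacities, and the strong and mixed cases of both models follow by choosing different relay links. The transmission strategies are those of [1], analyzed directly with one IC codebook per source. For the bottleneck regime we keep the already short reasoning of [1]. The required part of Ahlswede's theorem comes from the same coding argument as the other cases.

Section II describes the models. Section III states the main theorem, whose entire proof is in Appendices A–C. Section IV applies the method to Type-II, and Section V concludes.

*Notation:* $\mathcal C(x)=\frac12\log_2(1+x)$, $x^+=\max\{x,0\}$ and $\{i,j\}=\{1,2\}$. Signals denote whole blocks, and integer rounding is suppressed.

## II. System Models

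Source $S_i$ has a uniform message $W_i$ of $nR_i$ bits for destination $D_i$, and the two messages are independent. The IC is used $n$ times:
$$Y_1=X_1+a_{21}X_2+Z_1,\qquad Y_2=a_{12}X_1+X_2+Z_2,$$
with $E\|X_i\|^2\le nP_i$. All noises, here and below, are independent standard Gaussian vectors.

The signals of $S_i$ are functions of $W_i$, and those of the relay are functions of what it receives. Destination $D_i$ decodes from $Y_i$ and its OBRC output $Y_{Ri}$. We set
$$\Sigma_j=\mathcal C(P_j+a_{ij}^2P_i),\qquad \Delta_j=\big[\mathcal C(P_i)-\mathcal C(a_{ij}^2P_i)\big]^+ .$$
Thus $\Delta_2=0$ if $|a_{12}|\ge1$, while
$$\Sigma_2+\Delta_2=\mathcal C(P_1)+\mathcal C\Big(\frac{P_2}{1+a_{12}^2P_1}\Big)\quad\text{if }|a_{12}|<1. \tag{1}$$

### A. IC-OBR Type-I

The OBRC consists of the four channels
$$Y_{iR}=b_iX_{iR}+Z_{iR},\qquad Y_{Ri}=c_iX_{Ri}+Z_{Ri},$$
from $S_i$ to the relay and from the relay to $D_i$. They are used $\eta_{iR}n$ and $\eta_{Ri}n$ times, with powers $P_{iR}$ and $P_{Ri}$. Their capacities are
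$$A_i=\eta_{iR}\,\mathcal C(b_i^2P_{iR}),\qquad B_i=\eta_{Ri}\,\mathcal C(c_i^2P_{Ri}).$$
The capacity of the relay path from $S_i$ to $D_i$, and the *excess rate* left over from $S_i$ to $D_j$, are
$$m_i=\min\{A_i,B_i\},\qquad e_{ij}=\min\{A_i-m_i,\;B_j-m_j\}.$$
Since $e_{12}>0$ requires $A_1>B_1$ and $e_{21}>0$ requires $B_1>A_1$, the users can always be labeled so that $e_{12}=0$.

### B. IC-OBR Type-II

The OBRC consists of a multiple access channel (MAC) and a broadcast channel (BC),
$$Y_R=b_1X_{1R}+b_2X_{2R}+Z_R,\qquad Y_{Ri}=c_iX_R+Z_{Ri}.$$
They are used $\eta_{MAC}n$ and $\eta_{BC}n$ times, with powers $P_{1R},P_{2R}$ and $P_R$.

### C. Achievable Rates

The capacity region $\mathcal R$ is the closure of the set of rate pairs attainable with vanishing error probability. We write $\mathcal R_{IC}$ for that of the IC alone. Bandwidths are fixed except in Section III-E, where only their total $\eta$ is given.

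OBRC powers are expected powers per use of the channel concerned, as in the rate formulas of [1]. To normalize per IC use instead, divide each power by its bandwidth fraction in the fixed-bandwidth results.

## III. Analysis of IC-OBR Type-I

### A. Outer Bound

**Proposition 1 (Outer bound for Type-I):** Every sequence of codes with vanishing error probability satisfies, for both choices of $(i,j)$,
$$R_i\le \tfrac1n I(X_i;Y_i)+B_i+o(1), \tag{2}$$
$$R_i\le \mathcal C(P_i)+m_i, \tag{3}$$
$$R_1+R_2\le \Sigma_j+\Delta_j+m_1+m_2+e_{ij}. \tag{4}$$

*Proof:* Appendix A.

### B. Achievable Rate Region

We say that the OBRC *carries* $(r_1,r_2,e)$ if it can reliably deliver three independent streams, from $S_1$ to $D_1$, from $S_2$ to $D_2$ and from $S_2$ to $D_1$, at rates arbitrarily close to $r_1$, $r_2$ and $e$.

**Proposition 2 (Achievable rates):** In either model, suppose the OBRC carries $(r_1,r_2,e)$, and put $s_1=e$, $s_2=0$. Let $X_1,X_2$ be independent inputs for $k$ uses of the IC, with $E\|X_i\|^2\le kP_i$. Let $\rho_1,\rho_2\ge0$ satisfy, for each $j$, either
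$$\rho_j\le \tfrac1kI(X_j;Y_j) \tag{5}$$
or
$$\rho_j\le \tfrac1kI(X_j;Y_j|X_i)\quad\text{and}\quad \rho_1+\rho_2-s_j\le \tfrac1kI(X_1,X_2;Y_j). \tag{6}$$
Then $(\rho_1+r_1,\rho_2+r_2)\in\mathcal R$.

*Proof:* Appendix B.

### C. Review of Capacity Results

Two regimes are considered in [1]. In the *bottleneck regime*, $B_i\le A_i$ for both users. In the *excess rate regime*, $A_1\le B_1$ and $B_2\le A_2$. In the latter we have $m_1=A_1$, $m_2=B_2$ and $e_{12}=0$, and $e_{21}$ is the quantity $R_{ex_{21}}$ of [1].

The bottleneck result also has a multi-letter form. Let $\mathcal M_k$ be the set of pairs $(\rho_1,\rho_2)\ge0$ that satisfy (5) for both $j$, for some inputs as in Proposition 2. Let $\mathcal M$ be the closure of $\bigcup_k\mathcal M_k$. This equals the limit written in [1], because independent repetition and zero padding give $\mathcal M_n\supseteq\frac kn\lfloor \frac nk\rfloor\mathcal M_k$.

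### D. Capacity Results for Fixed OBRC Bandwidth Allocation

**Theorem 1 (Main theorem):** Consider an IC-OBR Type-I with fixed bandwidths.

(a) If $B_1\le A_1$ and $B_2\le A_2$, then for all IC gains
$$\mathcal R=\mathcal R_{IC}+\mathcal B=\mathcal M+\mathcal B,\qquad\text{where }\mathcal B=[0,B_1]\times[0,B_2].$$
Signal relaying alone achieves this region.

For the remaining parts, label the users so that $e_{12}=0$, put $T=\min\{\Sigma_2+\Delta_2,\ \Sigma_1+e_{21}\}$, and assume that
$$\Sigma_1+e_{21}\ge\Sigma_2+\Delta_2\qquad\text{or}\qquad|a_{21}|\ge1. \tag{7}$$

(b) If $|a_{12}|\ge1$, then $\mathcal R$ is the set of nonnegative pairs with
$$R_i\le\mathcal C(P_i)+m_i\quad(i=1,2),\qquad R_1+R_2\le T+m_1+m_2. \tag{8}$$

(c) If $|a_{12}|<1$, the sum capacity is $T+m_1+m_2$.

Signal relaying with interference forwarding from $S_2$ to $D_1$ achieves (b) and (c).

*Proof:* Appendix C.

**Remark 1:** Part (a) is [1, Prop. 3]. In the excess rate regime, the other statements are recovered as follows.

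| Statement in [1] | Case of Theorem 1 | Sum-rate bound |
|---|---|---|
| Prop. 4(i) | (b), first alternative in (7) | $\Sigma_2+A_1+B_2$ |
| Prop. 4(ii) | (b), second alternative, $e_{21}=B_1-A_1\le\Sigma_2-\Sigma_1$ | $\Sigma_1+B_1+B_2$ |
| Prop. 5 | (c), first alternative | $\Sigma_2+\Delta_2+A_1+B_2$ |

The theorem also covers cases not stated in [1]. For example, if $|a_{12}|,|a_{21}|\ge1$, it gives $\mathcal R$ for all values of the four link capacities.

**Remark 2:** The condition $a_{21}\ge1$ is not listed in [1, Prop. 4(ii)]. It is asserted in a footnote to Remark 3 of [1] and used in the proof there, and it cannot be dropped. Take $\eta=0$, $a_{21}=0$, $a_{12}=2$ and $P_1=P_2=1$. The listed hypotheses hold and the claimed sum-rate bound is $\mathcal C(1)$, but treating interference as noise achieves $\mathcal C(1)+\mathcal C(1/5)$.

### E. Capacity Results for Variable OBRC Bandwidth Allocation

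**Proposition 3:** Let $P_1=P_2$ and $|a_{12}|=|a_{21}|\ge1$. Put $\alpha_i=\mathcal C(b_i^2P_{iR})$, $\beta_i=\mathcal C(c_i^2P_{Ri})$ and $\gamma_i=\alpha_i\beta_i/(\alpha_i+\beta_i)$, with $0/0=0$. The Type-I sum capacity with variable allocation is
$$\min\{\Sigma_2,\,2\mathcal C(P_1)\}+\eta\max\{\gamma_1,\gamma_2\},$$
and signal relaying achieves it.

*Proof:* For every allocation, Theorem 1(b) applies with $T=\Sigma_1=\Sigma_2$. The sum capacity is therefore $\min\{\Sigma_2,2\mathcal C(P_1)\}+m_1+m_2$, and the conditions (6) hold with $e=0$. Moreover, $m_i\le(\eta_{iR}+\eta_{Ri})\gamma_i$, with equality when $A_i=B_i$. It is thus optimal to give all the bandwidth to the path with the larger $\gamma_i$. $\Box$

**Remark 3:** Under the further assumptions of [1, Prop. 6], $\max\{\gamma_1,\gamma_2\}=\beta_1/2$. This gives the formula stated there when $a_{12}^2\le1+P_1$. For larger gains, that formula needs the minimum with $2\mathcal C(P_1)$.

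## IV. Analysis of IC-OBR Type-II

This section is not needed for Theorem 1. Here and in Appendices D and E, let
$$A_i=\eta_{MAC}\,\mathcal C(b_i^2P_{iR}),\qquad A=\eta_{MAC}\,\mathcal C(b_1^2P_{1R}+b_2^2P_{2R}),$$
$$B_i(\xi)=\eta_{BC}\,\mathcal C(c_i^2\xi P_R),\qquad B_i=B_i(1).$$
Let $\xi^*$ be a maximizer over $[0,1]$ of
$$\phi(\xi)=\min\{A_1,B_1(\xi)\}+B_2-B_2(\xi).$$

### A. Outer Bound

**Proposition 4 (Outer bound for Type-II):** Every pair in $\mathcal R$ satisfies $R_1\le\mathcal C(P_1)+A_1$ and
$$R_1+R_2\le\Sigma_2+\Delta_2+\min\big\{\max\{B_1,B_2\},\ \phi(\xi^*),\ A_1+B_2,\ A\big\}, \tag{9}$$
as well as the bounds obtained by exchanging the users.

*Proof:* Appendix D.

### B. Capacity Results for Fixed OBRC Bandwidth Allocation

**Proposition 5:** In (a) and (b), assume $|a_{12}|<1$ and $a_{21}^2\ge(1+P_1)/(1+a_{12}^2P_1)$. In (c) and (d), assume that the OBRC bandwidths and powers are positive.

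(a) If $A_1\ge B_1\ge B_2$, the sum capacity is $\Sigma_2+\Delta_2+B_1$.

(b) If $B_2-B_2(\xi^*)\le A-A_1$, the sum capacity is $\Sigma_2+\Delta_2+\phi(\xi^*)$.

(c) If $|a_{12}|<1$, the sum capacity tends to $\Sigma_2+\Delta_2+A_1+B_2$ as $b_2,c_1\to\infty$.

(d) If $|a_{12}|,|a_{21}|\ge1$, then as $c_1,c_2\to\infty$ the capacity region tends to the region
$$R_i\le\mathcal C(P_i)+A_i\quad(i=1,2),\qquad R_1+R_2\le\min\{\Sigma_1,\Sigma_2\}+A.$$

*Proof:* Appendix E.

**Remark 4:** These are the capacity statements of [1, Props. 8–11], in order. We neither use nor reprove the general bounds of [1, Props. 1, 2, 7] or the finite-gain achievable regions in [1, Props. 10, 11].

## V. Concluding Remarks

In the regimes covered by Theorem 1, the converse for the IC-OBR needs only the converse for a point-to-point Gaussian link. The excess rate appears as the amount by which a minimum cut exceeds the two direct relay paths. The method does not determine the capacity when both the bottleneck condition and (7) fail.

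## Appendix

### A. Proof of Proposition 1

A *link of capacity* $\theta\,\mathcal C(P)$ is a vector $V=X+N$ of length $\theta n$, where the noise $N$ is standard Gaussian and the input satisfies $E\|X-EX\|^2\le\theta nP$.

**Lemma 1 (Capacities add):** Let $V_1,\dots,V_L$ be links of total capacity $K$. Suppose the noise of each link is independent of the tuple formed by $W$, $F$, the earlier links and its own input. Then $I(W;V_1,\dots,V_L|F)\le nK$. Consequently, if a uniform message $W$ of rate $R$ can be decoded from $(F,V_1,\dots,V_L)$ with vanishing error probability, then
$$R\le\tfrac1nI(W;F)+K+o(1).$$

*Proof:* The $l$th term of the chain rule is at most $h(V_l)-h(N_l)$. This is at most $n$ times the capacity of $V_l$, since the white Gaussian vector maximizes entropy for a given total variance. The last claim follows from Fano's inequality. $\Box$

*Individual rates.* For (2), take $W=W_i$, $F=Y_i$ and the link $Y_{Ri}$, and use $I(W_i;Y_i)\le I(X_i;Y_i)$.

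For (3), take the link $X_i+Z_i$ and whichever of $Y_{iR},Y_{Ri}$ has the smaller capacity. Let $F$ consist of $W_j$ and the noises of the other three OBRC channels. These data determine $(Y_i,Y_{Ri})$, and $I(W_i;F)=0$.

*Sum rate.* Given a set of OBRC links, let $F$ be the noises of the remaining OBRC channels. Call the set a *cut* if, together with $F$, it determines $Y_{R2}$, and also determines $Y_{R1}$ once $W_2$ is known.

**Lemma 2 (One decoder for both messages):** If there is a cut of total capacity $K$, then $R_1+R_2\le\Sigma_2+\Delta_2+K$.

*Proof:* Write $a=a_{12}$ and $Y'=Y_2-X_2=aX_1+Z_2$, and let $Z_0$ be a fresh noise vector. We first construct a link $G$ of capacity $\Delta_2$ such that $Y'$ and $G$ determine $X_1$ plus a standard Gaussian noise.

If $|a|\ge1$, take $G=Z_0$, which has capacity zero. Then
$$a^{-1}Y'+\sqrt{1-a^{-2}}\,G=X_1+\big(a^{-1}Z_2+\sqrt{1-a^{-2}}\,Z_0\big).$$
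If $|a|<1$, put $g=\sqrt{1-a^2}$ and $\lambda=aP_1/(1+a^2P_1)$, and take
$$G=g(X_1-\lambda Y')+Z_0=g\,\frac{X_1-aP_1Z_2}{1+a^2P_1}+Z_0.$$
The input of $G$ has power at most $g^2P_1/(1+a^2P_1)$, so $G$ is a link of capacity $\frac12\log_2\frac{1+P_1}{1+a^2P_1}=\Delta_2$. Moreover,
$$(a+g^2\lambda)Y'+gG=X_1+(aZ_2+gZ_0).$$
In both cases the result is $X_1+\tilde Z$, with $\tilde Z$ standard Gaussian and independent of the messages and OBRC noises.

Now give one decoder $F$, $Y_2$, $G$ and the cut. It has $(Y_2,Y_{R2})$, so it recovers $W_2$ as $D_2$ does. From $W_2$ it obtains $X_2$, $Y'$ and $Y_{R1}$, and forms $\tilde Y_1=X_1+\tilde Z+a_{21}X_2$. Since $(W_1,\tilde Y_1,Y_{R1})$ has the same law as $(W_1,Y_1,Y_{R1})$, it recovers $W_1$ as $D_1$ does. Its error probability is at most the sum of those of $D_1$ and $D_2$.

Because $X_1$ and $X_2$ are independent, $Y_2$ is a link of capacity $\Sigma_2$. Apply Lemma 1 with $W=(W_1,W_2)$, for which $I(W;F)=0$. The independence hypothesis holds when the links are listed in the order $Y_2$, $G$, links entering the relay, links leaving it. $\Box$

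The sets
$$\{Y_{R1},Y_{R2}\},\qquad\{Y_{1R},Y_{R2}\},\qquad\{Y_{1R},Y_{2R}\}$$
are cuts. This is immediate for the first. For the third, apply the relay's encoder and add the noises in $F$. For the second, $W_2$ and $Z_{2R}$ give $Y_{2R}$, after which one proceeds as for the third. The smallest of the three capacities is
$$\min\{B_1+B_2,\ A_1+B_2,\ A_1+A_2\}=\min\{m_1+B_2,\ A_1+m_2\}=m_1+m_2+e_{12}.$$
This proves (4) for $j=2$, and $j=1$ is symmetric. $\Box$

### B. Proof of Proposition 2

We use Shannon's threshold test [10] with the standard device of not requiring the interfering index to be decoded correctly (see [11, Ch. 6]).

We may assume $e\le\rho_2$, since for $s_1=\rho_2$ the second inequality in (6) follows from the first. Multiply all rates by $1-\delta$. The assumed inequalities become strict at each destination with $\rho_j>0$, and a destination with $\rho_j=0$ has nothing to decode from the IC.

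*Encoding:* Source $S_i$ sends $nr_i$ bits over the OBRC. Its other $n\rho_i$ bits index a random codebook, whose codewords consist of $n/k$ independent copies of $X_i$. The third stream carries the first $ne$ bits of the index of $S_2$. The streams fail with vanishing probability, so we treat them as known to their destinations. Thus $D_j$ has $2^{n(\rho_i-s_j)}$ candidates for the index of $S_i$.

*Decoding:* Let $p$ denote the densities induced by the codebook distribution. Under (6), $D_j$ outputs its own index from any candidate pair of codewords with
$$\frac{p(y_j|x_j,x_i)}{p(y_j|x_i)}>2^{n(\rho_j+\epsilon)}\quad\text{and}\quad\frac{p(y_j|x_j,x_i)}{p(y_j)}>2^{n(\rho_1+\rho_2-s_j+\epsilon)}.$$
For small $\epsilon>0$, the transmitted pair passes with probability tending to one, by the law of large numbers. Two kinds of pair can cause an error.

- At most $2^{n\rho_j}$ pairs have only the index of $S_j$ wrong. For each, the first ratio has mean one.
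- At most $2^{n(\rho_1+\rho_2-s_j)}$ pairs have both indices wrong. For each, the second ratio has mean one.

By Markov's inequality and the union bound, the probability that any of these passes is at most $2\cdot2^{-n\epsilon}$. Under (5), the same argument applies to the single test $p(y_j|x_j)/p(y_j)>2^{n(\rho_j+\epsilon)}$.

Finally, send zero in place of any codeword of energy above $(1+\delta)nP_i$, an event of vanishing probability, and append $\delta n$ idle channel uses. The power constraints then hold. The total error probability vanishes on average over the codebooks, and hence for some choice of them. Let $\delta\to0$. $\Box$

### C. Proof of Theorem 1

With a capacity-approaching code on each of its four links, the OBRC carries $(r_1,r_2,e_{21})$ whenever $r_i\le m_i$. Indeed,
$$r_1\le A_1,\qquad r_2+e_{21}\le A_2,\qquad r_1+e_{21}\le B_1,\qquad r_2\le B_2.$$

*Part (a).* We have
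$$\mathcal R\subseteq\mathcal M+\mathcal B\subseteq\mathcal R_{IC}+\mathcal B\subseteq\mathcal R.$$
The first inclusion holds because (2) places $((R_1-B_1)^+,(R_2-B_2)^+)$ in $\mathcal M$. The second is Proposition 2 with (5) and no relay. The third follows by using the IC and the OBRC separately, since $m_i=B_i$.

*Converse for (b) and (c).* The individual bounds are (3). Taking $j=2$ in (4) gives $R_1+R_2\le\Sigma_2+\Delta_2+m_1+m_2$, which suffices under the first alternative in (7). Under the second, $\Delta_1=0$, and $j=1$ also gives $R_1+R_2\le\Sigma_1+e_{21}+m_1+m_2$.

*Achievability for (b) and (c).* Use Proposition 2 with $k=1$, $X_i\sim\mathcal N(0,P_i)$ and $e=e_{21}$. Condition (6) becomes
$$\rho_j\le\mathcal C(P_j),\qquad\rho_1+\rho_2\le\Sigma_j+s_j.$$

For (b), take a pair satisfying (8), and set $r_i=\min\{R_i,m_i\}$ and $\rho_i=R_i-r_i\le\mathcal C(P_i)$. If both $\rho_i$ are positive, (8) gives $\rho_1+\rho_2\le T$. Otherwise the same bound holds, because $|a_{12}|\ge1$ and (7) imply $T\ge\max_i\mathcal C(P_i)$. Since $\Delta_2=0$, condition (6) holds at both destinations.

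For (c), set $r_i=m_i$, $\rho_1=\mathcal C(P_1)$ and $\rho_2=T-\mathcal C(P_1)$. By (1) and $\Sigma_1\ge\mathcal C(P_1)$,
$$0\le\rho_2\le\mathcal C\Big(\frac{P_2}{1+a_{12}^2P_1}\Big)=I(X_2;Y_2).$$
So (5) holds at $D_2$. Condition (6) holds at $D_1$ because $\rho_1+\rho_2=T\le\Sigma_1+e_{21}$. $\Box$

### D. Proof of Proposition 4

Put $V=b_1X_{1R}+Z_R$. This is a link of capacity $A_1$ that determines $Y_R$ once $W_2$ is known. The bound on $R_1$ follows as (3) did, from the links $X_1+Z_1$ and $V$.

Lemma 2 applies unchanged. The sets $\{V,Y_{R2}\}$ and $\{Y_R\}$ are cuts of capacities $A_1+B_2$ and $A$. Next, if $|c_j|\le|c_i|$, write $c_j=\kappa c_i$ with $|\kappa|\le1$ and realize the weaker output as
$$Y_{Rj}=\kappa Y_{Ri}+\sqrt{1-\kappa^2}\,Z_{Rj}. \tag{10}$$
This changes neither destination's error probability, and it makes $\{Y_{Ri}\}$ a cut of capacity $\max\{B_1,B_2\}$.

It remains to obtain the term $\phi(\xi^*)$. If $B_1\le B_2$, the last cut suffices, since $\phi(\xi^*)\ge\phi(0)=B_2$. Otherwise we follow Bergmans [12]. Let $U=(Y_2,G,W_2)$, with $G$ from Lemma 2. Lemma 1, and Fano's inequality for the two decoding steps of Lemma 2, give
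$$\begin{aligned}n(R_1+R_2)&=I(W_1,W_2;Y_2,G)+H(W_2|Y_2,G)+H(W_1|U)\\&\le n(\Sigma_2+\Delta_2)+I(U;Y_{R2})+I(W_1;Y_{R1}|U)+o(n).\end{aligned} \tag{11}$$
By Lemma 1, we can choose $\xi\in[0,1]$ with $I(X_R;Y_{R1}|U)=nB_1(\xi)$. Data processing through $V$ and through $X_R$ bounds the last mutual information in (11) by $n\min\{A_1,B_1(\xi)\}$.

The conditional entropy power inequality [11, Ch. 2] states that
$$2^{2h(Y+Z|U)/N}\ge2^{2h(Y|U)/N}+2^{2h(Z)/N}$$
for $N$-vectors $Y,Z$ with finite entropies and $Z$ independent of $(U,Y)$. With $N=\eta_{BC}n$, our choice of $\xi$ means that $2^{2h(Y_{R1}|U)/N}=2\pi e(1+c_1^2\xi P_R)$, where $e$ is Euler's number. Applying the inequality to (10) gives
$$2^{2h(Y_{R2}|U)/N}\ge2\pi e(1+c_2^2\xi P_R),$$
which also holds trivially if $c_2=0$. By the maximum entropy bound on $h(Y_{R2})$, we get $I(U;Y_{R2})\le n(B_2-B_2(\xi))$. Substituting in (11) and using $\phi(\xi)\le\phi(\xi^*)$ completes the proof. $\Box$

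### E. Proof of Proposition 5

The converses follow from Proposition 4, using the four terms of the minimum in (9) in order.

For achievability we use two standard facts [11, Chs. 4 and 5]. The Gaussian MAC supports the rate pair $(A_1,A-A_1)$. When $B_1\ge B_2$, the Gaussian BC supports $(B_1(\xi),B_2-B_2(\xi))$ for every $\xi\in[0,1]$.

If $|a_{12}|<1$, the last paragraph of Appendix C achieves the sum rate $\Sigma_2+\Delta_2+r_1+r_2$ whenever the OBRC carries $(r_1,r_2,e)$ with $\Sigma_1+e\ge\Sigma_2+\Delta_2$. By (1), $e=\mathcal C(P_2)$ always meets this inequality, and $e=0$ meets it under the assumption on $a_{21}$ in (a) and (b).

(a) The OBRC carries $(B_1,0,0)$.

(b) The OBRC carries $(\min\{A_1,B_1(\xi^*)\},\,B_2-B_2(\xi^*),\,0)$. If $B_1\ge B_2$, this follows from the two facts above. If $B_1<B_2$, then $\phi(\xi)<\phi(0)$ for $\xi>0$, so $\xi^*=0$. Only the second stream is then present, at rate $B_2\le A-A_1$.

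(c) Fix $\xi>0$. As $b_2,c_1\to\infty$, both $A-A_1$ and $B_1(\xi)$ tend to infinity. The OBRC therefore eventually carries $(A_1,\,B_2-B_2(\xi),\,\mathcal C(P_2))$. Let $\xi\to0$.

(d) As in [1], the relay compresses its observation. Fix a finite scalar quantizer $q$. For large $c_1,c_2$, the relay can reliably deliver $q(Y_R)$ to both destinations. Apply the argument of Appendix B, with no streams, to the memoryless channel with inputs $(X_i,X_{iR})$ and outputs $(Y_j,q(Y_R))$. Use independent Gaussian inputs on blocks of $k$ IC uses and $\lfloor\eta_{MAC}k\rfloor$ MAC uses.

Mutual information is the supremum of its values over finite quantizations [11, Ch. 2]. As $q$ is refined and $k\to\infty$, the right-hand sides of (6) therefore tend to $\mathcal C(P_j)+A_j$ and $\Sigma_j+A$. $\Box$
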